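\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rmk}{Remark}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}
\newcommand{\cA}{\mathcal A}
\newcommand{\bI}{\mathbb I}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\Large Optimal estimation of the endpoint and of the extreme value index for randomly censored data in the Weibull domain of attraction}

\bigskip
Claude. Autonomous unpublished manuscript

\bigskip
{\it Abstract}

\medskip
\parbox{12cm}{When the lifetime and the censoring variable have the same finite endpoint, the censoring distribution carries information about the tail of the lifetime. This paper determines how much of it can be used. For the endpoint, the minimax rate is set by the more regular of the two tails, and can be faster than with complete data. However, no estimator reaches this rate uniformly without knowing which tail is the more regular. We give a necessary and sufficient condition for a family of rates to be attained by a single estimator, for any number of censoring causes. For the extreme value index, we obtain the exact local minimax constant, for every negative index and every censoring proportion in the tail.}
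\end{center}

\section{Introduction}

Two strategies are in use for estimating a negative extreme value index from randomly censored data. Einmahl, Fils-Villetard and Guillou \cite{EFG} estimate the index of the observed minimum, and divide it by the proportion of uncensored extremes. Worms and Worms \cite{WW} give Kaplan--Meier weights to the moments of the excesses. They prove consistency, and ask by simulation which strategy is preferable and when. Asymptotic normality of such a weighted estimator was later obtained in \cite{BR}, when censoring is not too strong, and a likelihood approach is studied in \cite{BGT}.

Both \cite{EFG} and \cite{WW} assume that the lifetime and the censoring variable share their endpoint. Under this assumption censoring is informative, although it is independent, because the two distributions have a parameter in common. The first strategy pools the two tails, and the second treats the censoring tail as a nuisance. Our purpose is to find what the best procedures achieve in this model.

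Let us fix the framework. The lifetime $X^{(1)}=X$ is censored by independent variables $X^{(2)},\dots,X^{(d)}$. We observe $n$ independent copies $(Z_i,\zeta_i)$ of $Z=\min_jX^{(j)}$ and of the cause $\zeta$ that achieves the minimum. The usual model is $d=2$, and $d=1$ means complete data. All the $X^{(j)}$ are continuous, with right endpoint $x^*<\infty$ and extreme value indices $-1/a_j<0$. The index of interest is $\gamma_X=-1/a_1$. That of $Z$ is $\gamma=-1/\lambda$, where $\lambda=\sum_ja_j$. We write $\bar H$ for the survival function of $Z$, $Z_{1,n}\le\dots\le Z_{n,n}$ for the order statistics, and $\zeta_{i,n}$ for the corresponding causes.

Our estimators are built from the unweighted moments
\[
M^{(\alpha)}=\frac1k\sum_{i=1}^k(Z_{n-i+1,n}-Z_{n-k,n})^\alpha,\qquad
D_j^{(\alpha)}=\frac1k\sum_{i=1}^k\bI_{\zeta_{n-i+1,n}=j}\,(Z_{n-i+1,n}-Z_{n-k,n})^\alpha .
\]
Let $(\hat t_{j,k},\hat a_{j,k})$ be the solution $(t,a)$ of the linear system
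\begin{equation}\label{system}
tD_j^{(0)}-D_j^{(1)}=aM^{(1)},\qquad tD_j^{(1)}-D_j^{(2)}=\tfrac12aM^{(2)},
\end{equation}
and put $\hat x_{j,k}=Z_{n-k,n}+\hat t_{j,k}$. For complete data, $-1/\hat a_{1,k}$ is the Moment estimator computed from plain excesses. Under censoring, the leading bias of $(\hat x_{j,k},\hat a_{j,k})$ comes from cause $j$ only. Each cause thus supplies its own estimator of $x^*$, and the question is how to combine them.

For a single uncensored tail, the theory is classical. See \cite{Hall} for the endpoint, \cite{HW,Drees} for minimax bounds, and \cite{Falk} for the case $\gamma<-1/2$, where the endpoint can be treated as known. Adapting to the regularity of one tail costs only an iterated logarithm, as shown for the tail index in \cite{CK}. With two tails, our main result (Theorem \ref{profiles}) shows that adaptation has a polynomial cost, and describes all the possible trade-offs. Theorem \ref{index} then answers the question of \cite{WW} on the index, in the minimax sense. To our knowledge, neither result was known.

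Several tools are borrowed. Intersecting confidence intervals is the version in \cite{GN} of Lepski's method \cite{Lepski}. Obstructions to adaptation between two classes are studied in \cite{CL}. The passage from a hardest pair of hypotheses to an optimal linear estimator follows \cite{Donoho,Drees}. The families of causes used below are the quorum systems of \cite{GMB}.

Section 2 states the results, Section 3 applies them to particular cases, and Section 4 concludes. Sections 5 and 6 contain the proofs, and the Appendix proves two lemmas.

\section{Results}

\subsection{Assumptions}

Fix $L>0$ and $K>2$. For $\rho=(\rho_1,\dots,\rho_d)\in(0,\infty)^d$, let $\cP(\rho)$ be the class of models in which the hazard rates $h_j$ of the $X^{(j)}$ satisfy
\[
\mbox{(H)}\qquad h_j(x^*-t)=\frac{a_j}{t}\,(1+\eta_j(t)),\qquad |\eta_j(t)|\le Lt^{\rho_j}\qquad(0<t\le1),
\]
with $x^*\in\mathbb R$, $a_j\in[1/K,K]$ and $\bar H(x^*-1)\ge1/K$. This is the von Mises condition with a rate \cite{FM}, and it implies assumption (A) of \cite{WW}. We call $\rho_j$ the \emph{regularity} of cause $j$. Integrating (H) gives, uniformly over $\cP(\rho)$,
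\begin{equation}\label{tail}
\bar H(x^*-t)=\kappa(P)\,t^\lambda\,\big(1+O(t^{\min_j\rho_j})\big)\qquad(t\to0),
\end{equation}
where $\kappa(P)$ is bounded away from $0$ and $\infty$.

For the endpoint, we consider the regular case $\gamma>-1/2$. Fix $\lambda_0\in(2,K)$, and let $\cP_0(\rho)$ be the subclass where $\lambda\ge\lambda_0$. Put
\[
r_n(\sigma)=n^{-(1+\sigma)/(\lambda+2\sigma)},\qquad \ell_n=\log\log n .
\]
Since $\lambda>2$, the exponent $(1+\sigma)/(\lambda+2\sigma)$ is strictly increasing in $\sigma$.

\subsection{Asymptotic results for the endpoint}

Let $\cR\subset(0,\infty)^d$ be any nonempty set of regularities. A \emph{profile} is a function $s:\cR\to(0,\infty)$. It asks for the rate $r_n(s(\rho))$ on $\cP_0(\rho)$, from an estimator that is not told $\rho$.

\begin{theo}\label{profiles}
The following statements are equivalent.
\begin{itemize}
\item[$(i)$] For all $\rho,\rho'\in\cR$,
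\[
s(\rho)\wedge s(\rho')\ \le\ \max_{1\le j\le d}\,(\rho_j\wedge\rho_j').
\]
\item[$(ii)$] There is an estimator $\hat x_n$ such that, for each $\rho\in\cR$ and some $C=C(\rho)$,
\[
\sup_{P\in\cP_0(\rho)}P\big(|\hat x_n-x^*|>C\ell_n\,r_n(s(\rho))\big)\to0 .
\]
\item[$(iii)$] There is an estimator $\hat x_n$ such that, for each $\rho\in\cR$ and each $\eps>0$,
\[
\sup_{P\in\cP_0(\rho)}P\big(|\hat x_n-x^*|>n^\eps r_n(s(\rho))\big)\to0 .
\]
\end{itemize}
\end{theo}

We then call $s$ \emph{attainable}. The estimator in $(ii)$ is explicit and depends only on $s$. When $\rho$ is known, the factor $\ell_n$ can be removed.

\begin{cor}\label{minimax}
Let $\sigma=\max_j\rho_j$. Some estimator satisfies $\hat x_n-x^*=O_P(r_n(\sigma))$ uniformly over $\cP_0(\rho)$. Conversely, even if the $a_j$ are known, there is $c>0$ such that, for large $n$, every estimator has
\[
\sup_{P\in\cP_0(\rho)}P\big(|\hat x_n-x^*|\ge c\,r_n(\sigma)\big)\ge1/4 .
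\]
\end{cor}

\begin{cor}\label{two}
Let $\cR=(0,\infty)^d$.
\begin{itemize}
\item[$(a)$] For $d=2$, $s$ is attainable if and only if there is a map $\iota:(0,\infty)\to\{1,2\}$ such that
\[
s(\rho)\le s_\iota(\rho):=\inf\{\sigma>0:\rho_{\iota(\sigma)}\le\sigma\}\quad\mbox{for all }\rho .
\]
\item[$(b)$] For $d=2$, the minimax profile $\rho_1\vee\rho_2$ is not attainable. The profile $\rho_1$ is attainable, and no other attainable profile is everywhere at least as large.
\item[$(c)$] Let $\rho_{(1)}\le\dots\le\rho_{(d)}$ be the ordered regularities. The lower median $\rho_{(\lceil d/2\rceil)}$ is attainable. An estimator that is invariant under relabelling of the causes cannot exceed it at any $\rho$.
\end{itemize}
\end{cor}

With two causes, one must therefore decide in advance which tail to trust at each level of regularity. Always trusting the lifetime is a choice that cannot be uniformly improved. Estimators based on the $Z$-sample alone are limited to $\rho_1\wedge\rho_2$, and are dominated. With three causes, a majority vote attains the median regularity.

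The obstruction comes from tails that imitate a generalized Pareto tail with a wrong endpoint. It disappears for a fixed model whose second order terms do not vanish.

\begin{theo}\label{fixed}
There is an estimator $\check x_n$, depending on none of the parameters, with the following property. If $P\in\cP_0(\rho)$ is fixed and $\eta_j(t)/t^{\rho_j}\to c_j\ne0$ as $t\to0$ for each $j$, then
\[
\check x_n-x^*=O_P\big(\ell_n\,r_n(\max\nolimits_j\rho_j)\big).
\]
\end{theo}

\begin{rmk}\label{gap}
Equality of the endpoints has to be known beforehand. For $d=2$, a gap of order $r_n(\rho_1\wedge\rho_2)$ between them cannot be detected by any test whose two error probabilities sum to less than $1/2$ (Section 5.2). If $\rho_1\ne\rho_2$, this gap is much larger than the error in Corollary \ref{minimax}.
\end{rmk}

\subsection{Asymptotic results for the index}

Here $d=2$, and $\lambda$ is unrestricted. Fix reference values $b_1,b_2\in(1/K,K)$ and $\kappa\in(1/K,1)$, and put $\mu=b_1+b_2$. Consider the neighbourhoods
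\[
\mathcal U_n=\big\{P\in\cP(\rho):|a_1-b_1|+|a_2-b_2|+|\kappa(P)-\kappa|\le(\log n)^{-2}\big\},
\]
and the scales $t_n=(\kappa n)^{-1/(\mu+2\rho_1)}$ and $\eps_n=t_n^{\rho_1}$. Fix $z>0$, and let $\Phi$ be the standard normal distribution function. We call $R$ \emph{achievable} if some estimator $\hat\gamma_n$ satisfies, for both signs,
\[
\limsup_{n\to\infty}\ \sup_{P\in\mathcal U_n}P\big(\pm(\hat\gamma_n/\gamma_X-1)>R\eps_n\big)\le\Phi(-z).
\]
Define
\[
N(r,\xi)=\int_0^\infty\big(|r-\xi/y|-Ly^{\rho_1}\big)_+^2\,y^{\mu-1}dy,
\]
\[
J_-=b_1\min_\xi N(1,\xi),\qquad J_0=\min_{r,\xi}\{b_1N(1,\xi)+b_2N(r,\xi)\},
\]
\[
J_+=b_1N(1,0)=\frac{2b_1\rho_1^2\,L^{-\mu/\rho_1}}{\mu(\mu+\rho_1)(\mu+2\rho_1)} .
\]

\begin{theo}\label{index}
The infimum of the achievable values is
\[
R^*=(z^2/J)^{\rho_1/(\mu+2\rho_1)},\qquad
J=\left\{\begin{array}{ll}J_-&\mbox{if }\rho_2<\rho_1,\\ J_0&\mbox{if }\rho_2=\rho_1,\\ J_+&\mbox{if }\rho_2>\rho_1.\end{array}\right.
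\]
If $\mu\le2$, then $J_-=J_0=J_+$. If $\mu>2$, then $0<J_-<J_0<J_+$.
\end{theo}

\begin{rmk}
The proof shows that $J_+$ is also the constant for a known endpoint, and that $J_-$ is reached without modelling the censoring tail. Hence modelling this tail is useful exactly when $\gamma>-1/2$ and $\rho_2\ge\rho_1$. When $\rho_2>\rho_1$, it is as good as being told $x^*$. There is no restriction on the proportion $p=a_1/\lambda$ of uncensored extremes.
\end{rmk}

\section{Behavior in particular cases}

We report no simulations, and compare rates instead. For the Reverse Burr survival function $(1+\beta^{-1}(x^*-x)^{-\tau})^{-\nu}$, condition (H) holds with $a=\nu\tau$ and $\rho=\tau$. The three examples displayed in \cite{WW} have $(\rho_1,\rho_2)=(1,2/3)$, $(8,4)$ and $(8,5)$. In all of them, the censoring tail is the less regular one.

This is the situation where pooling is harmful. Let $\hat\lambda$ be the estimator (\ref{system}) of $\lambda$ obtained by merging the causes, and let $\hat p=D_1^{(0)}$. The strategy of \cite{EFG}, applied to plain excesses, estimates $a_1$ by $\hat p\hat\lambda$. Suppose that $\eta_1=0$ and $\eta_2(t)\sim c_2t^{\rho_2}$. By (\ref{error}) and (\ref{mean}) below, the relative asymptotic bias at the threshold $x^*-t$ is
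\[
\frac{a_2}{\lambda}\,\eta_2(t)\left\{\frac{(\lambda+1)(\lambda+2)(1+\rho_2)}{(\lambda+\rho_2+1)(\lambda+\rho_2+2)}-\frac{\lambda}{\lambda+\rho_2}\right\},
\]
where the second term comes from $\hat p$. The bracket is positive. So the censoring tail creates a bias even when the lifetime is exactly generalized Pareto.

In the opposite situation, censored data can be better than complete data. Let $a_1>2$ and $\rho_2>\rho_1$. Corollary \ref{minimax}, applied with $d=2$ and with $d=1$, shows that the minimax rate for $x^*$ is strictly faster under censoring if and only if
\[
a_2(1+\rho_1)<(a_1-2)(\rho_2-\rho_1).
\]
For example, take $(a_1,a_2)=(4,5)$ and $(\rho_1,\rho_2)=(1,8)$, so that more than half of the extremes are censored. The rate is $n^{-2/11}$ for the estimator $\hat x_{1,k}$ with the best $k$, and $n^{-1/3}$ with complete data. It is $n^{-9/25}$ when the common endpoint is used.

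\section{Conclusion}

In the common endpoint model, the best strategy depends on the relative regularity of the tails. The attainable rates for the endpoint and the optimal constant for the index are given by Theorems \ref{profiles} and \ref{index}. Some points remain open. We have not determined the smallest factor that can replace $\ell_n$. The estimators of Theorem \ref{index} are tuned to $\rho$, $L$, $z$ and the reference values. Extreme quantiles are not treated.

\section{Proof of Theorems \ref{profiles} and \ref{fixed}}

We need two lemmas, proved in the Appendix. Put
\[
T_k=x^*-Z_{n-k,n},\qquad \Delta_k=Z_{n,n}-Z_{n-k,n}.
\]
Constants $c,C$ may change from line to line, and may depend on $\rho$, $L$, $K$, $d$ and $\lambda_0$. An estimator that is undefined is given an arbitrary value.

\begin{lem}\label{dev}
For large $n$, let $P\in\cP(\rho)$, $\log n\le k\le n/\log n$ and $1\le w\le c\sqrt k$. With probability at least $1-Ce^{-cw^2}$,
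\[
c(k/n)^{1/\lambda}\le\Delta_k\le T_k\le C(k/n)^{1/\lambda},
\]
and, for every $j$,
\[
|\hat x_{j,k}-x^*|/T_k+|\hat a_{j,k}-a_j|\le C\big(w/\sqrt k+T_k^{\rho_j}\big).
\]
Suppose further that $P$ is fixed, that $\eta_j(t)\sim c_jt^{\rho_j}$ with $c_j\neq0$, and that $w=o(\sqrt{\log n})$. Then there is $B_j\ne0$ such that, on the same event and uniformly in $k$,
\begin{equation}\label{bias}
(\hat x_{j,k}-x^*)/T_k=(B_j+o(1))\,T_k^{\rho_j}+O(w/\sqrt k).
\end{equation}
\end{lem}

\begin{lem}\label{hell}
Let two models coincide up to a point $u$. After $u$, let their hazards be $a_j/(\tau-x)$ and $a'_j/(\tau'_j-x)$, with $a_j,a_j'\in[1/K,K]$ and $\tau_j'\in\{\tau,\tau'\}$. Suppose that, for some $\eps\le1/2$,
\[
0\le\tau'-\tau\le\eps(\tau-u),\qquad|a_j-a_j'|\le\eps .
\]
If $\tau'>\tau$, suppose also that $\sum a_j$ and $\sum a_j'$ are at least $\lambda_0>2$. Then the total variation distance between the laws of the two observed $n$-samples is at most $C\eps\sqrt{n\bar H(u)}$.
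\end{lem}

Let $\cG_n$ be the set of powers of $2$ in $[\log n,n/\log n]$. Take $w=\ell_n^{3/4}$. A union bound shows that the conclusions of Lemma \ref{dev} hold for all $k\in\cG_n$ on an event $\Omega_n$, whose probability tends to $1$ uniformly over $\cP(\rho)$.

For $\sigma>0$, let $k(\sigma)$ be the largest $k\in\cG_n$ with $\Delta_k^\sigma\le k^{-1/2}$. Since $\Delta_k$ increases with $k$, this inequality also holds for all smaller $k$. On $\Omega_n$,
\begin{equation}\label{balance}
k(\sigma)\asymp n^{2\sigma/(\lambda+2\sigma)},\qquad T_{k(\sigma)}/\sqrt{k(\sigma)}\asymp r_n(\sigma).
\end{equation}

\subsection{Proof that $(i)$ implies $(ii)$}

For $\sigma>0$, define
\[
A_\sigma(\rho)=\{j:\rho_j\ge\sigma\},\qquad\cA(\sigma)=\{A_\sigma(\rho):\rho\in\cR,\ s(\rho)\ge\sigma\}.
\]
By $(i)$, any two members of $\cA(\sigma)$, distinct or not, intersect. For $k\in\cG_n$, define $\sigma_k$ by $\Delta_k^{\sigma_k}=k^{-1/2}$, and put
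\[
\tilde x_k=\max_{A\in\cA(\sigma_k)}\ \min_{j\in A}\ \hat x_{j,k},\qquad
I_k=\big[\tilde x_k-\ell_n\Delta_k/\sqrt k,\ \tilde x_k+\ell_n\Delta_k/\sqrt k\,\big].
\]
Let $\hat k$ be the largest $k$ for which $\bigcap_{k'\le k}I_{k'}$ is nonempty. Our estimator $\hat x_n$ is the midpoint of this intersection at $k=\hat k$.

Let $P\in\cP_0(\rho)$, and work on $\Omega_n$. Take $k\le k(s(\rho))$. Then $\sigma_k\le s(\rho)$, so $A_0=A_{\sigma_k}(\rho)$ belongs to $\cA(\sigma_k)$. For $j\in A_0$ we have $T_k^{\rho_j}\le C\Delta_k^{\sigma_k}=C/\sqrt k$. By Lemma \ref{dev},
\[
|\hat x_{j,k}-x^*|\le e_k:=C\ell_n^{3/4}\Delta_k/\sqrt k\qquad(j\in A_0).
\]
Choosing $A=A_0$ in the maximum gives $\tilde x_k\ge x^*-e_k$. Every $A\in\cA(\sigma_k)$ contains an element of $A_0$, which gives $\tilde x_k\le x^*+e_k$.

Hence, for large $n$, $x^*\in I_k$ for all $k\le k(s(\rho))$. It follows that $\hat k\ge k(s(\rho))$, and that both $\hat x_n$ and $x^*$ lie in $I_{k(s(\rho))}$. Relation (\ref{balance}) now gives $(ii)$. Clearly $(ii)$ implies $(iii)$.

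\subsection{Proof that $(iii)$ implies $(i)$}

Fix $\rho,\rho'$ and admissible values $a_j$ with $\lambda\ge\lambda_0$. For a small constant $\theta>0$, put
\[
\sigma=\max_j(\rho_j\wedge\rho_j'),\qquad t=\theta n^{-1/(\lambda+2\sigma)},\qquad g=Lt^{1+\sigma}.
\]
We construct $P$ with endpoint $0$ and $P'$ with endpoint $g$.
\begin{itemize}
\item Before $-1$, all hazards vanish.
\item On $[-1,-t]$, the two models have the same hazards. That of cause $j$ is $a_j/(g-x)$ if $\rho_j\le\rho_j'$, and $a_j/(-x)$ otherwise.
\item After $-t$, the hazards are $a_j/(-x)$ under $P$ and $a_j/(g-x)$ under $P'$.
\end{itemize}
For each cause, $\eta_j$ vanishes in one of the two models. In the other, the required regularity is $\rho_j\wedge\rho_j'\le\sigma$. There $\eta_j(y)=0$ for $y<t$, while for $t\le y\le1$,
\[
|\eta_j(y)|\le g/t=Lt^\sigma\le Ly^{\rho_j\wedge\rho_j'} .
\]
So $P\in\cP_0(\rho)$ and $P'\in\cP_0(\rho')$ for large $n$.

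Moreover $\bar H(-t)\le(t+g)^\lambda$. By Lemma \ref{hell}, the two samples are within total variation distance
\[
Ct^\sigma\sqrt{nt^\lambda}=C\theta^{\sigma+\lambda/2},
\]
which is at most $1/2$ for small $\theta$. Consequently, every estimator has an error of at least $g/2\asymp r_n(\sigma)$, with probability at least $1/4$, under $P$ or under $P'$. If $s(\rho)\wedge s(\rho')>\sigma$, this contradicts $(iii)$ for small $\eps$. \hfill$\diamond$

\medskip
For Remark \ref{gap}, take $\sigma=\rho_1\wedge\rho_2$ and start from the hazards $a_j/(-x)$ on $[-1,0)$. For the less regular cause only, change the hazard after $-t$ into $a_j/(g-x)$. Each cause still satisfies (H) at its own endpoint, and Lemma \ref{hell} gives the same bound.

\subsection{Proof of the corollaries}

The lower bound of Corollary \ref{minimax} is Section 5.2 with $\rho'=\rho$. For the upper bound, use $\hat x_{j,k(\sigma)}$, where $\rho_j=\sigma$. By (\ref{balance}), on $\Omega_n$ the index $k(\sigma)$ belongs to a deterministic set of bounded cardinality. Apply Lemma \ref{dev} to each element of this set, with $w$ large and fixed.

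We turn to Corollary \ref{two}.

$(a)$ Assume $(i)$, and let $\sigma>0$. The set $\{s>\sigma\}$ cannot contain both a point $\rho$ with $\rho_1\le\sigma$ and a point $\rho'$ with $\rho'_2\le\sigma$. It is thus contained in $\{\rho_{\iota(\sigma)}>\sigma\}$ for some $\iota(\sigma)$, and this gives $s\le s_\iota$. Conversely, if $\sigma<s_\iota(\rho)\wedge s_\iota(\rho')$, then $\rho_{\iota(\sigma)}\wedge\rho'_{\iota(\sigma)}>\sigma$. So $s_\iota$ satisfies $(i)$.

$(b)$ The profile $\rho_1\vee\rho_2$ violates $(i)$ at the points $(1,2)$ and $(2,1)$. The profile $\rho_1$ is $s_\iota$ for $\iota\equiv1$. Suppose that $s\ge\rho_1$ everywhere and that $s(\rho)>\rho_1$ at some point $\rho$. Then $(i)$ fails for $\rho$ and $\rho'=(\rho_1+1,\rho_1)$.

$(c)$ More than half of the causes have regularity at least $\rho_{(\lceil d/2\rceil)}$. Two such majorities intersect, which gives $(i)$. An invariant estimator has the same rate on all permuted classes. Apply Section 5.2 to the increasing and the decreasing rearrangements of $\rho$, for which $\sigma=\rho_{(\lceil d/2\rceil)}$. \hfill$\diamond$

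\subsection{Proof of Theorem \ref{fixed}}

For each $j$, run the intersection rule of Section 5.1 with the intervals $\hat x_{j,k}\pm\ell_n\Delta_k/\sqrt k$, and call the result $\hat k_j$. Choose a cause $j$ for which $\hat k_j$ is largest. Write $k=\hat k_j$, and put $\check x_n=\hat x_{j,k}$.

Let $\sigma=\max_i\rho_i$, and work on $\Omega_n$. The argument of Section 5.1, applied to the most regular cause, gives $k\ge k(\sigma)$. The intervals of cause $j$ at $k$ and $k/2$ intersect, so
\[
|\hat x_{j,k}-\hat x_{j,k/2}|\le2\ell_nT_k/\sqrt{k/2}.
\]
The variables $\bar H(Z_{n-m,n})$ are uniform order statistics, so $n\bar H(Z_{n-m,n})/m\to1$ in probability, uniformly in $m\in\cG_n$. By (\ref{tail}), $T_{k/2}/T_k\to2^{-1/\lambda}$ in probability. Subtracting the expansions (\ref{bias}) at $k$ and $k/2$ then gives
\[
|B_j|\big(1-2^{-(1+\rho_j)/\lambda}+o_P(1)\big)\,T_k^{1+\rho_j}\le C\ell_nT_k/\sqrt k .
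\]
Using (\ref{bias}) again, $\check x_n-x^*=O_P(\ell_nT_k/\sqrt k)$. Finally $T_k/\sqrt k\asymp n^{-1/\lambda}k^{1/\lambda-1/2}$, and the last expression decreases in $k$. Since $k\ge k(\sigma)$, (\ref{balance}) concludes the proof. \hfill$\diamond$

\section{Proof of Theorem \ref{index}}

Write $\langle f,g\rangle=\int_0^\infty fg\,y^{\mu-1}dy$, and $\|\cdot\|$ for the associated norm. By (\ref{tail}), uniformly over $\mathcal U_n$ and over $y$ in compact subsets of $(0,\infty)$,
\begin{equation}\label{local}
n\bar H(x^*-t_ny)=\eps_n^{-2}y^\mu(1+o(1)).
\end{equation}

\subsection{The constants}

If $\mu\le2$, then $N(r,\xi)=\infty$ for $\xi\ne0$, so the three constants agree.

If $\mu>2$, then $N$ is finite, convex, continuously differentiable and coercive, and it vanishes only at $(0,0)$. The minima are therefore attained and positive. We have $\partial_\xi N(1,0)<0$, whereas
\[
N(0,\xi)=N(0,1)\,|\xi|^{(\mu+2\rho_1)/(1+\rho_1)}=o(|\xi|).
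\]
Hence $J_0<J_+$. Any minimizer for $J_0$ thus has $\xi\neq0$ and $N(r,\xi)>0$, which gives $J_-<J_0$.

Let $J(R)$ be defined like $J$, with $N(R,\cdot)$ in place of $N(1,\cdot)$. The change of variable $y\mapsto R^{1/\rho_1}y$ gives $J(R)=R^{2+\mu/\rho_1}J$. In particular, $J(R^*)=z^2$.

Put $r_1=R$, and let $(r_2,\xi)$ be a minimizer for $J(R)$. We take $r_2=0$ if $\rho_2\neq\rho_1$, and $r_2=\xi=0$ if $\rho_2>\rho_1$ or $\mu\le2$. Define
\begin{equation}\label{phi}
\varphi_j(y)=\mbox{sign}(r_j-\xi/y)\,\big(|r_j-\xi/y|-Ly^{\rho_1}\big)_+,
\end{equation}
except that $\varphi_2=0$ if $\rho_2<\rho_1$. These functions have bounded support, and $\varphi_2=0$ unless $\rho_2=\rho_1$. The first order conditions are
\begin{equation}\label{orth}
\langle\varphi_2,1\rangle=0,\qquad\sum_jb_j\langle\varphi_j,1/y\rangle=0 .
\end{equation}
The first always holds, and the second holds when $\mu>2$ and $\rho_2\le\rho_1$. Put
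\[
V=\sum_jb_j\|\varphi_j\|^2=J(R),\qquad B=L\sum_jb_j\langle|\varphi_j|,y^{\rho_1}\rangle,\qquad S=b_1\langle\varphi_1,1\rangle .
\]
Pointwise, $\varphi_j\cdot(r_j-\xi/y)=\varphi_j^2+Ly^{\rho_1}|\varphi_j|$. Multiply by $b_j$, integrate and sum over $j$. Using (\ref{orth}), or $\xi=0$, we get $RS=V+B$. At $R=R^*$, this reads
\begin{equation}\label{dual}
(B+z\sqrt V)/S=R^*.
\end{equation}

\subsection{Proof of the upper bound}

Take $R=R^*$, and let $(0,Y)$ contain the sets where the $\varphi_j$ are nonzero. We replace the $\varphi_j$ by smooth functions with compact support in $(0,Y)$, arbitrarily close in norm, keeping $\varphi_2=0$ when it is zero. We require both relations (\ref{orth}), except that the second is dropped when $\mu>2$ and $\rho_2>\rho_1$.

Such a choice is possible. If $\mu>2$, the constraints are finitely many continuous linear equations, and a dense subspace is dense in their solution set. If $\mu\le2$, then $1/y$ has infinite norm near $0$, so the second relation can be enforced by a correction of arbitrarily small norm. With $V,B,S$ recomputed, the left side of (\ref{dual}) is arbitrarily close to $R^*$.

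For $x\in\mathbb R$ and $\alpha=(\alpha_1,\alpha_2)$, put $y_i=(x-Z_i)/t_n$. Extend the $\varphi_j$ by zero, and define
\[
W(x,\alpha)=\eps_n\sum_{j=1}^2\sum_{i=1}^n\Big\{\varphi_j(y_i)\,\bI_{\zeta_i=j}-\alpha_j\int_{y_i}^\infty\varphi_j(y)\frac{dy}y\Big\}.
\]
We argue along an arbitrary sequence of models in $\mathcal U_n$.

\medskip\noindent\emph{Step 1: the true parameters.} The variable $W_0=W(x^*,a)$ is a sum of independent terms of size $O(\eps_n)$. If $a_j/(x^*-x)$ were replaced by the true hazard, these terms would be centered counting process martingales, orthogonal for different causes. By (\ref{local}), their total variance tends to $V$. The replacement changes each term by $O(\eps_n^2)\,\bI_{y_i<Y}$, so the total change has variance $O(\eps_n^2)$. Moreover,
\[
|EW_0|=\eps_n\Big|\sum_ja_j\int\varphi_j(y)\,\eta_j(t_ny)\,n\bar H(x^*-t_ny)\frac{dy}y\Big|\le B+o(1).
\]
By Lyapunov's theorem, $W_0-EW_0$ is asymptotically $\mathcal N(0,V)$.

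\medskip\noindent\emph{Step 2: linearization.} Write $x=x^*+t_n\eps_nv$ and $\alpha_j=a_j(1+\eps_nv_j)$. For bounded $(v,v_1,v_2)$, only $O_P(\eps_n^{-2})$ observations contribute to $W$. Its second derivatives in these variables are therefore uniformly $O_P(\eps_n)$. By (\ref{local}) and Chebyshev's inequality, the first derivatives at the origin converge in probability:
\[
\partial_{v_j}W\to-b_j\langle\varphi_j,1\rangle,
\]
\[
\partial_vW\to\sum_jb_j\int\big(\varphi_j'y^{\mu-1}+\mu\varphi_jy^{\mu-2}\big)dy=\sum_jb_j\langle\varphi_j,1/y\rangle .
\]

\medskip\noindent\emph{Step 3: the estimator.} Let $k=\lfloor\eps_n^{-2}\rfloor$, $\tilde a_j=\hat a_{j,k}$ and $\tilde x=\hat x_{1,k}$. By Lemma \ref{dev}, the corresponding values of $v$ and $v_1$ are $O_P(1)$. So is $v_2$ when $\varphi_2\ne0$.

In the exceptional case $\mu>2$, $\rho_2>\rho_1$, take instead $\tilde x=\hat x_{2,k'}$ with $k'=\lfloor n^{2\rho_2/(\mu+2\rho_2)}\rfloor$. Its error is $O_P(r_n(\rho_2))=o_P(t_n\eps_n)$, so $v=o_P(1)$.

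In all cases, Step 2 and (\ref{orth}) give $W(\tilde x,\tilde a)=W_0-Sv_1+o_P(1)$. Define
\[
\hat a=\tilde a_1\big(1+\eps_nW(\tilde x,\tilde a)/S\big),\qquad\hat\gamma_n=-1/\hat a .
\]
Then $(\hat\gamma_n/\gamma_X-1)/\eps_n=-W_0/S+o_P(1)$. By Step 1, every number larger than $(B+z\sqrt V)/S$ is achievable. Hence so is every $R>R^*$.

\subsection{Proof of the lower bound}

Let $R<R^*$, so that $J(R)<z^2$, and take $(r_1,r_2,\xi)$ as in Section 6.1. Define the $\varphi_j$ as there, but with some $L'<L$ in (\ref{phi}). We choose $L'$ so close to $L$ that $V'=\sum_jb_j\|\varphi_j\|^2<z^2$.

Start from the hazards $h^0_j(x)=b_j/(-x)$ on $[-\kappa^{-1/\mu},0)$, for which $\bar H(-t)=\kappa t^\mu$. Write $y=-x/t_n$, and fix a small $y_0>0$. Define $P^\pm$ by the hazards
\[
h_j^\pm(x)=\left\{\begin{array}{ll}h_j^0(x)\,(1\pm\eps_n\varphi_j(y))&\mbox{if }y\ge y_0,\\[1mm]
b_j(1\pm r_j\eps_n)/(\pm\xi\eps_nt_n-x)&\mbox{if }y<y_0 .\end{array}\right.
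\]
The endpoint is $\pm\xi\eps_nt_n$, and $a_j=b_j(1\pm r_j\eps_n)$.

Let us check that $P^\pm\in\mathcal U_n$ for large $n$. For $y<y_0$, the $\eta_j$ vanish. Uniformly for $y\ge y_0$,
\[
\eta_j=\pm\eps_n\big(\varphi_j(y)-r_j+\xi/y\big)+O(\eps_n^2).
\]
When $\varphi_j$ is given by (\ref{phi}) and $\rho_j=\rho_1$, this is at most $L'\eps_ny^{\rho_1}+O(\eps_n^2)$ in absolute value, so (H) holds. If $\rho_2<\rho_1$, then $\eta_2=O(\eps_n)=o(t_n^{\rho_2})$, so (H) holds again. If $\rho_2>\rho_1$, then $\eta_2=0$. Finally, $\kappa(P^\pm)=\kappa+O(\eps_n\log n)$.

Let $Q^\pm$ be obtained from $P^\pm$ by restoring the hazards $h_j^0$ on $\{y<y_0\}$. By Lemma \ref{hell}, the samples from $P^\pm$ and $Q^\pm$ are, for large $n$, within total variation distance $Cy_0^{(\mu-2)/2}$ if $\mu>2$. If $\xi=0$, the bound is $Cy_0^{\mu/2}$. In both cases it tends to $0$ with $y_0$.

Put $\psi_j=\varphi_j\bI_{[y_0,\infty)}$, $V''=\sum_jb_j\|\psi_j\|^2\le V'$ and $y_i=-Z_i/t_n$. The log-likelihood ratio of $Q^+$ to $Q^-$ is
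\[
\sum_{j}\sum_i\Big\{\bI_{\zeta_i=j}\log\frac{1+\eps_n\psi_j(y_i)}{1-\eps_n\psi_j(y_i)}-2\eps_nb_j\int_{y_i}^\infty\psi_j(y)\frac{dy}{y}\Big\}.
\]
As in Step 1, it is asymptotically $\mathcal N(\pm2V'',4V'')$ under $Q^\pm$. By the Neyman--Pearson lemma, the smallest sum of error probabilities for testing $Q^+$ against $Q^-$ tends to $2\Phi(-\sqrt{V''})\ge2\Phi(-\sqrt{V'})$.

For $y_0$ small, the corresponding sum for $P^+$ against $P^-$ thus has a lower limit greater than $2\Phi(-z)$. If some $R'<R$ were achievable, comparing $\hat\gamma_n$ with $-1/b_1$ would give a test with both errors at most $\Phi(-z)+o(1)$. This is a contradiction. \hfill$\diamond$

\section{Appendix}

\subsection{Proof of Lemma \ref{dev}}

The variable $\bar H(Z_{n-k,n})$ is the $(k+1)$-th uniform order statistic. It lies in $[k/(2n),2k/n]$ with probability at least $1-Ce^{-ck}$. By (\ref{tail}), $T_k\asymp(k/n)^{1/\lambda}$ on this event.

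Condition on $T_k=t$, and measure the excesses in units of $t$. The $k$ excesses, with their causes, are i.i.d. copies of a pair $(e,\zeta)$ with $e\in(0,1)$. By (\ref{tail}), uniformly in $x\in[0,1)$,
\[
G(x):=P(e>x)=(1-x)^\lambda(1+o(1)).
\]
The density of $e$ on $\{\zeta=j\}$ is $a_j\{1+\eta_j(t(1-x))\}G(x)/(1-x)$. In particular, $\Delta_k\ge t/2$ with probability at least $1-e^{-ck}$.

In these units, the expectations of $M^{(0)}$, $M^{(1)}$ and $M^{(2)}$ are, up to $o(1)$,
\[
1,\qquad\frac1{\lambda+1},\qquad\frac2{(\lambda+1)(\lambda+2)} .
\]
Those of the $D_j^{(\alpha)}$ are $a_j/\lambda$ times these values. All summands are bounded. By Hoeffding's inequality, all these averages are within $w/\sqrt k$ of their expectations, with probability at least $1-Ce^{-cw^2}$. When $w/\sqrt k$ is small enough,
\[
Q:=2D_j^{(1)}M^{(1)}-D_j^{(0)}M^{(2)}
\]
is therefore close to $2a_j/\{\lambda(\lambda+1)^2(\lambda+2)\}$. Thus $Q$ and $M^{(1)}$ are bounded away from $0$.

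Let $U_0$ and $U_1$ be the residuals of (\ref{system}) at the true parameters:
\[
U_0=D_j^{(0)}-D_j^{(1)}-a_jM^{(1)},\qquad U_1=D_j^{(1)}-D_j^{(2)}-\tfrac12a_jM^{(2)} .
\]
Solving the system gives
\begin{equation}\label{error}
\frac{\hat x_{j,k}-x^*}{t}=\frac{M^{(2)}U_0-2M^{(1)}U_1}{Q},\qquad
\hat a_{j,k}-a_j=\frac{U_0+D_j^{(0)}(\hat x_{j,k}-x^*)/t}{M^{(1)}} .
\end{equation}
Since $E(e)=\int_0^1G$ and $E(e^2)/2=\int_0^1xG(x)\,dx$, we have exactly
\begin{equation}\label{mean}
EU_m=a_j\int_0^1x^m\,\eta_j(t(1-x))\,G(x)\,dx\qquad(m=0,1).
\end{equation}
Hence $|U_m|\le C(w/\sqrt k+t^{\rho_j})$, which proves the first assertion.

If $\eta_j(t)\sim c_jt^{\rho_j}$, then (\ref{mean}) gives
\[
EU_0\sim\frac{a_jc_jt^{\rho_j}}{\lambda+\rho_j+1},\qquad EU_1\sim\frac{EU_0}{\lambda+\rho_j+2}.
\]
Inserting these in (\ref{error}) gives (\ref{bias}), with
\[
B_j=\frac{c_j\rho_j\,\lambda(\lambda+1)}{(\lambda+\rho_j+1)(\lambda+\rho_j+2)}\neq0. \qquad\diamond
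\]

\subsection{Proof of Lemma \ref{hell}}

Let $A$ be the Hellinger affinity between the two laws of $(Z,\zeta)$, and put $q=\sqrt{\bar H\bar H'}$. On $(u,\tau)$, the function $q$ decreases from $\bar H(u)$ to $0$, with derivative $-\frac12\sum_j(h_j+h_j')q$. Therefore
\[
1-A=\bar H(u)-\sum_j\int_u^\tau\sqrt{h_jh_j'}\,q\,dx=\frac12\sum_j\int_u^\tau\Big(\sqrt{h_j}-\sqrt{h_j'}\Big)^2q\,dx .
\]
Rescale so that $\tau-u=1$, and put $y=\tau-x$ and $g=\tau'-\tau\le\eps$.

If $g=0$, each integrand is at most $C\bar H(u)\eps^2y^{1/K-1}$. If $g>0$, we use
\[
\big(y^{-1/2}-(y+g)^{-1/2}\big)^2\le\frac{g^2}{y(y+g)^2},\qquad q\le\bar H(u)\,y^{\lambda_0/2}(y+g)^{\lambda_0/2}.
\]
Each integrand is then at most
\[
C\bar H(u)\,\eps^2\,y^{\lambda_0/2-1}(y+g)^{\lambda_0/2-2}\le C\bar H(u)\,\eps^2(y+g)^{\lambda_0-3}.
\]
In both cases, integration over $(0,1)$ gives $1-A\le C\bar H(u)\eps^2$. The total variation distance between the $n$-samples is at most $\sqrt{1-A^{2n}}\le\sqrt{2n(1-A)}$. \hfill$\diamond$

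\begin{thebibliography}{99}

\bibitem{BGT} J. Beirlant, A. Guillou and G. Toulemonde. Peaks-over-threshold modeling under random censoring. {\em Comm. Statist. Theory Methods} {\bf 39}, 1158--1179 (2010).

\bibitem{BR} M. Bladt and I. Rodionov. Censored extreme value estimation. arXiv:2312.10499 (2023).

\bibitem{CL} T. T. Cai and M. G. Low. On adaptive estimation of linear functionals. {\em Ann. Statist.} {\bf 33}, 2311--2343 (2005).

\bibitem{CK} A. Carpentier and A. K. H. Kim. Adaptive and minimax optimal estimation of the tail coefficient. {\em Statist. Sinica} {\bf 25}, 1133--1144 (2015).

\bibitem{Donoho} D. L. Donoho. Statistical estimation and optimal recovery. {\em Ann. Statist.} {\bf 22}, 238--270 (1994).

\bibitem{Drees} H. Drees. Minimax risk bounds in extreme value theory. {\em Ann. Statist.} {\bf 29}, 266--294 (2001).

\bibitem{EFG} J. Einmahl, A. Fils-Villetard and A. Guillou. Statistics of extremes under random censoring. {\em Bernoulli} {\bf 14}, 207--227 (2008).

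\bibitem{Falk} M. Falk. Some best parameter estimates for distributions with finite endpoint. {\em Statistics} {\bf 27}, 115--125 (1995).

\bibitem{FM} M. Falk and F. Marohn. Von Mises conditions revisited. {\em Ann. Probab.} {\bf 21}, 1310--1328 (1993).

\bibitem{GMB} H. Garcia-Molina and D. Barbara. How to assign votes in a distributed system. {\em J. ACM} {\bf 32}, 841--860 (1985).

\bibitem{GN} A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. {\em Math. Methods Statist.} {\bf 6}, 135--170 (1997).

\bibitem{Hall} P. Hall. On estimating the endpoint of a distribution. {\em Ann. Statist.} {\bf 10}, 556--568 (1982).

\bibitem{HW} P. Hall and A. H. Welsh. Best attainable rates of convergence for estimates of parameters of regular variation. {\em Ann. Statist.} {\bf 12}, 1079--1084 (1984).

\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. {\em Theory Probab. Appl.} {\bf 35}, 454--466 (1990).

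\bibitem{WW} J. Worms and R. Worms. Moment estimators of the extreme value index for randomly censored data in the Weibull domain of attraction. arXiv:1506.03765 (2015).

\end{thebibliography}
\end{document}
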